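# A Short Proof of the Error Bound for (t, n)-Incidence Counting from Flipped Bit Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Alaggan, Cunche and Minier use a linear program to estimate, for all $t$ at once, how many positions are set to one in exactly $t$ of $n$ vectors of $m$ bits. The estimator sees the bits only after each has been flipped with probability $(1-\eta)/2$. Their main theorem bounds the error by $O(\eta^{-n})B$ with probability $1-\beta$, where $B=\sqrt{2m\ln(1/\beta)\ln(n+1)}$.

We give a short, non-asymptotic proof for all $m,n,\eta$ and all $\beta\le 1/2$, taking the tolerance of the program to be of order $B$. The noise matrix is the exponential of a tridiagonal matrix, so adding three numbers bounds the norm of its inverse. Hoeffding's inequality does the rest. The implied constant is $O(\min\{1/\eta,n+1\})$ for every solution of the program, and absolute for one that is easy to compute. We show that no absolute constant covers every solution, and that the bound fails for some solutions under the larger tolerance printed in the original algorithm.

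For fixed $n$ and large $m$, we also reprove the accompanying lower bound for flipped vectors, without its logarithmic loss.

## 1 Introduction

Suppose that $n\ge1$ parties each hold a vector of $m\ge1$ bits, and let $a_k$ be the number of parties with a one in position $k$. The *$(t,n)$-incidence count* is $\Phi_t=|\{k:a_k=t\}|$, and $\Phi=(\Phi_0,\dots,\Phi_n)$ is the *incidence vector*.

Before publishing, the parties flip every bit independently with probability
$$p=\frac{1-\eta}{2},\qquad 0<\eta<1 .$$
Write $\tilde a_k$ for the number of published ones in position $k$, and $\Psi_t=|\{k:\tilde a_k=t\}|$. The task is to estimate $\Phi$ from $\Psi$.

Let $A_{ij}$, for $0\le i,j\le n$, be the probability that a position with $j$ ones is published with $i$ ones. Linearity of expectation gives $\mathbb E\Psi=A\Phi$. Alaggan, Cunche and Minier [1] therefore look for a valid incidence vector $\Phi'$ with $A\Phi'$ close to $\Psi$. Their main result [1, Theorem 4.4] is that, with probability at least $1-\beta$,
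$$\|\Phi'-\Phi\|_\infty\le O(\eta^{-n})\,B,\qquad B:=\sqrt{2m\ln(1/\beta)\ln(n+1)}. \tag{1}$$
Their argument passes through normal, half-normal and Gumbel limits. This paper proves (1) without any approximation and without using any result of [1].

### 1.1 Summary of Our Results

**Upper Bound.** Let $\beta\le1/2$. We run the linear program of [1] with an explicit tolerance $r\le\frac54B$. With probability at least $1-\beta$, the program is feasible and every solution has error at most
$$\tfrac52\min\{1/\eta,\;n+1\}\;\eta^{-n}B .$$
This is (1), whether $\eta$ or $n$ is held fixed. On the same event, a solution nearest to $A^{-1}\Psi$ has error at most $5\eta^{-n}B$, which is (1) with an absolute constant. The whole proof consists of Lemma 4.1, Theorem 4.2 and the arithmetic in Corollary 4.3.

**A Correction.** The tolerance printed in [1, Algorithm 1] is $\|A^{-1}\|_\infty B$ in our units, whereas the proof there uses a residual of order $B$. With the printed value, some solutions can have error $\eta^{-2n}B$ or more (Proposition 4.4). The extra factor must therefore be dropped if (1) is to cover every solution. Our bound for the nearest solution also holds with the printed value when $\beta\le1/4$.

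**Lower Bound.** Let the true vectors be independent and uniformly random, with $n$ fixed and $m$ large in terms of $n,\beta,\eta$. With probability at least $1-\beta$, any algorithm given the flipped vectors errs by $\Omega_n(\beta\sqrt{m(1-\eta^2)})$ on every count (Theorem 5.1). This is [1, Theorem 5.10] without the factor $1/\log_2m$.

Section 2 collects the standard facts we need, and Section 3 describes earlier work. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 Background

### 2.1 Differential Privacy

Flipping bits is Warner's randomized response [13]. Changing one true bit changes the probability of any published vector by a factor of at most $(1-p)/p$. The mechanism is thus $\epsilon$-differentially private with $\epsilon=\ln\frac{1+\eta}{1-\eta}$, and so is any estimate computed from its output.

### 2.2 Standard Tools

For a matrix $M$, the norm $\|M\|_\infty$ is the largest absolute row sum and $\|M\|_1$ is the largest absolute column sum. Both are submultiplicative, so the power series gives $\|e^M\|\le e^{\|M\|}$ for either one.

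**Fact 2.1** (Hoeffding [8, Theorem 2]). *If $X$ is a sum of $m$ independent random variables, each confined to an interval of length $\ell$, then $\Pr[|X-\mathbb EX|>\ell r]\le2e^{-2r^2/m}$ for all $r>0$.*

**Fact 2.2** ([11, Chapter 2]). *Let a finite continuous-time Markov chain jump from $j$ to $i\ne j$ at rate $Q_{ij}$, and choose the diagonal of $Q$ so that its columns sum to zero. Started at $j$, the chain is at $i$ at time $s$ with probability $(e^{sQ})_{ij}$.*

## 3 Related Work

Recovering true counts from randomized ones through their transition matrix goes back at least to Evfimievski, Srikant, Agrawal and Gehrke [5]. Dwork, Naor, Pitassi, Rothblum and Yekhanin [3] did so with a linear program for incidence counts. The outline of our proof, which combines concentration with a bound on $\|A^{-1}\|_\infty$, is that of [1]. Wu and Pagh [14] follow it for discrete Laplace noise, and they also round $A^{-1}\Psi$ to a valid vector at the cost of a factor of two.

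The simplest earlier analyses we know concern the unconstrained unbiased estimator. Vinterbo [12] inverts the $2^n\times2^n$ noise matrix as a Kronecker product. Hehir [7] gives a product formula for the cases $t=0$ and $t=n$.

The closest work is that of Bravyi, Sheldon, Kandala, McKay and Gambetta [2] on quantum readout errors. They combine a column-sum bound on the inverse noise matrix with Hoeffding's inequality. Part (b) of Theorem 4.2 is their argument followed by rounding. They also write the inverse of a noise matrix on $\{0,1\}^n$ as $e^{-G}$ for a Markov generator $G$, and we borrow this idea.

Those analyses do not treat an arbitrary solution of the linear program. That requires the *row* sums of the $(n+1)\times(n+1)$ matrix $A^{-1}$, and deducing them from the column sums loses a factor of $n+1$. Our contribution is to apply the exponential to the chain that counts ones, which is the classical Ehrenfest urn [9]. Its generator displays the row and column sums together, so no Kronecker product, eigenvalue, or formula for the entries of $A$ or $A^{-1}$ is needed. The eigenvalue $\eta^{-n}$, which [1] invokes at this step, bounds $\|A^{-1}\|_\infty$ only from below.

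The lower bound of [1] builds on McGregor et al. [10], from whom we take the idea of conditioning on the published data. Haitner, Mazor, Silbak and Tsfadia [6] removed the logarithmic loss for two-party inner products. For flipped vectors, a classical Fourier estimate in the manner of Esseen [4] suffices.

## 4 Upper Bounds

We need only the following property of $A$.

**Lemma 4.1.** *The matrix $A$ is invertible, with $\|A^{-1}\|_\infty\le\eta^{-n-1}$ and $\|A^{-1}\|_1\le\eta^{-n}$.*

*Proof.* Let each of $n$ bits flip at the rings of its own independent rate-one Poisson clock. By time $s$, a clock has rung an odd number of times with probability $(1-e^{-2s})/2$. This equals $p$ when $e^{-2s}=\eta$, so fix that $s$.

The number of ones is a Markov chain that steps down from $j$ at rate $j$ and up at rate $n-j$. By Fact 2.2,
$$A=e^{sQ},\qquad Q_{j-1,j}=j,\quad Q_{jj}=-n,\quad Q_{j+1,j}=n-j,$$
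with all other entries of $Q$ zero. Hence $A^{-1}=e^{-sQ}$, and $\|A^{-1}\|\le e^{s\|Q\|}=\eta^{-\|Q\|/2}$ in either norm.

Row $i$ of $Q$ has absolute sum at most $(n-i+1)+n+(i+1)=2n+2$. Column $j$ has absolute sum $j+n+(n-j)=2n$. ∎

In particular, every entry of $A^{-1}$ has absolute value at most $\eta^{-n}$. Since a row has $n+1$ entries,
$$\|A^{-1}\|_\infty\le\kappa\,\eta^{-n},\qquad\kappa:=\min\{1/\eta,\;n+1\}. \tag{2}$$

### 4.1 The Estimation Algorithm

We state the algorithm of [1] in counts rather than frequencies, and leave its tolerance $\rho\ge0$ as a parameter.

> **Algorithm 1.** Given $\Psi$, output any point of
> $$P(\rho)=\Big\{x\in\mathbb R_{\ge0}^{n+1}\;:\;\sum_tx_t=m,\quad\|\Psi-Ax\|_\infty\le\rho\Big\}.$$
> Report failure if this set is empty.

**The nearest solution.** One permitted output is a point $\Phi^*\in P(\rho)$ that minimizes $\|\Phi^*-A^{-1}\Psi\|_\infty$. Finding it is again a linear program, with one more variable.

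### 4.2 Upper Bounding the Additive Error

**Theorem 4.2.** *Fix any true vectors and any $0<\beta<1$, and put*
$$r=\sqrt{\frac m2\ln\frac{4(n+1)}\beta}.$$
*With probability at least $1-\beta$, we have $\Phi\in P(r)$ and both of the following hold.*

*(a) For every $\rho\ge0$, every $\Phi'\in P(\rho)$ satisfies $\|\Phi'-\Phi\|_\infty\le\kappa\,\eta^{-n}(\rho+r)$.*

*(b) For every $\rho\ge r$, every nearest solution satisfies $\|\Phi^*-\Phi\|_\infty\le4\eta^{-n}r$.*

*Proof.* The variables $\tilde a_1,\dots,\tilde a_m$ are independent, and
$$\Psi_t=\sum_k\mathbf 1[\tilde a_k=t],\qquad(A^{-1}\Psi)_t=\sum_k(A^{-1})_{t,\tilde a_k}.$$
The first sum has mean $(A\Phi)_t$ and terms in $[0,1]$. The second has mean $\Phi_t$ and terms in $[-\eta^{-n},\eta^{-n}]$. Apply Fact 2.1 to these $2(n+1)$ sums. Except with probability at most $4(n+1)e^{-2r^2/m}=\beta$,
$$\|\Psi-A\Phi\|_\infty\le r\qquad\text{and}\qquad\|A^{-1}\Psi-\Phi\|_\infty\le2\eta^{-n}r. \tag{3}$$
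Assume (3). Its first inequality says that $\Phi\in P(r)$.

(a) The vectors $A\Phi'$ and $A\Phi$ lie within $\rho$ and $r$ of $\Psi$, respectively. So $\|A(\Phi'-\Phi)\|_\infty\le\rho+r$, and (2) gives the claim.

(b) Since $\Phi\in P(\rho)$, the point $\Phi^*$ is at least as close to $A^{-1}\Psi$ as $\Phi$ is. Both therefore lie within $2\eta^{-n}r$ of $A^{-1}\Psi$. ∎

**Corollary 4.3** (the main theorem of [1]). *Let $0<\beta\le1/2$ and $\rho=r$. With probability at least $1-\beta$, Algorithm 1 succeeds and every possible output has error at most $\frac52\kappa\,\eta^{-n}B$. On the same event, every nearest solution has error at most $5\eta^{-n}B$.*

*Proof.* Both $L=\ln(1/\beta)$ and $N=\ln(n+1)$ are at least $\ln2$. Hence
$$\ln\frac{4(n+1)}\beta=2\ln2+L+N\le\frac{4LN}{\ln2},$$
so $r\le B/\sqrt{\ln2}\le\frac54B$. Now apply Theorem 4.2. ∎

**Parameter selection.** If $\beta\le1/4$, then $L\ge2\ln2$. This gives $2\ln2+L+N\le\frac{5LN}{2\ln2}\le4LN$, so $r\le B$. In that case one may take $\rho=B$ in (a) and keep feasibility. In (b) one may take any $\rho\ge B$, including the tolerance printed in [1].

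The condition $\beta\le1/2$ serves only to put the bound in the form (1). Some such condition is implicit in [1]: its tolerance tends to zero as $\beta\to1$, and for $m=n=1$ the set $P(\rho)$ is empty once $\rho<p$.

### 4.3 The Tolerance and the Constant

This subsection is not needed for the proof above. It explains why the theorem is stated as it is.

**Proposition 4.4.**

*(i) We have $\|A^{-1}\|_\infty=\eta^{-n}\|A\|_\infty$. Here $\|A\|_\infty\ge1$ and $\lim_{\eta\to0}\|A\|_\infty=\Theta(\sqrt n)$.*

*(ii) Fix $\eta$, an odd $n$, and $c>0$. Let $\rho=c\sqrt m$ and $\Phi_t=m/(n+1)$ for all $t$, and let $m\to\infty$ through multiples of $n+1$. With probability tending to one, some point of $P(\rho)$ has error at least $\rho\|A^{-1}\|_\infty$.*

*Proof.* (i) Let $D=\operatorname{diag}((-1)^t)$. Conjugation by $D$ negates the off-diagonal entries of $Q$, so $DQD=-Q-2nI$. Exponentiating gives $A^{-1}=\eta^{-n}DAD$, and the identity follows.

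The entries of $A$ sum to $n+1$, so some row sums to at least one. As $\eta\to0$, every column tends to the $\mathrm{Binomial}(n,\frac12)$ distribution. Thus $\|A\|_\infty\to(n+1)\binom n{\lfloor n/2\rfloor}2^{-n}=\Theta(\sqrt n)$.

(ii) Let $\mathbf 1$ be the all-ones vector, and put $u=A^{-1}D\mathbf 1=\eta^{-n}DA\mathbf 1$. By (i), $\|u\|_\infty=\|A^{-1}\|_\infty$. The two points $x^\pm=A^{-1}\Psi\pm\rho u$ satisfy $\|\Psi-Ax^\pm\|_\infty=\rho$.

Their coordinates sum to $m$, because $A^{-1}$ preserves coordinate sums and those of $D\mathbf 1$ cancel for odd $n$. By (3), $x^\pm=\Phi+O(\sqrt m)$ in probability, so both points are nonnegative with probability tending to one. They then lie in $P(\rho)$ at distance $2\rho\|u\|_\infty$ from each other, and one of them is at least half that far from $\Phi$. ∎

For $\rho=\|A^{-1}\|_\infty B$, the proposition gives solutions with error at least $\eta^{-2n}B$. For $\rho$ of order $B$, it shows that no absolute constant in (1) covers every solution.

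## 5 Lower Bounds

**Theorem 5.1.** *Let the true vectors $S_1,\dots,S_n$ be independent and uniform on $\{0,1\}^m$. Let $\Phi'$ be the output of any randomized algorithm given their flipped versions. Put $\sigma=\sqrt{2^{-n}m(1-\eta^2)}$. For every $0<\beta<1$, with probability at least $1-\beta$,*
$$\min_t|\Phi'_t-\Phi_t|>\frac{\beta\sigma}{2(n+1)}-\frac12 .$$

*Proof.* Fix $t$, and let $W$ consist of the flipped vectors, the algorithm's coins, and $S_2,\dots,S_n$. Then $W$ determines $\Phi'$. Given $W$, the bits of $S_1$ are independent, and each differs from its published value with probability $p$.

Let $K$ count the positions where $S_2,\dots,S_n$ have $t-1$ or $t$ ones. Then $K\sim\mathrm{Binomial}(m,\lambda)$ with $\lambda=\binom nt2^{1-n}\ge2^{1-n}$. Given $W$, the count $\Phi_t$ is a sum of $K$ independent Bernoulli variables, each with mean $p$ or $1-p$.

For $|\theta|\le\pi$, the characteristic function of each such variable has modulus
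$$\sqrt{1-(1-\eta^2)\sin^2(\theta/2)}\;\le\;1-\gamma\theta^2,\qquad\gamma=\frac{1-\eta^2}{2\pi^2}.$$
We have $\mathbb E(1-\gamma\theta^2)^K=(1-\lambda\gamma\theta^2)^m\le e^{-m\lambda\gamma\theta^2}$. Fourier inversion therefore gives
$$\mathbb E\max_x\Pr[\Phi_t=x\mid W]\le\frac1{2\pi}\int_{\mathbb R}e^{-m\lambda\gamma\theta^2}\,d\theta=\sqrt{\frac\pi{2m\lambda(1-\eta^2)}}\le\frac1\sigma .$$
For $d\ge0$, at most $2d+1$ integers lie within $d$ of $\Phi'_t$. Hence $\Pr[|\Phi'_t-\Phi_t|\le d]\le(2d+1)/\sigma$. Choose $2d+1=\beta\sigma/(n+1)$ and take a union bound over $t$. If this $d$ is negative, the claim is trivial. ∎

Once $\beta\sigma\ge2(n+1)$, the bound is at least $\beta\sigma/(4(n+1))$. Since $\sqrt{1-\eta^2}\ge\frac{1-\eta}{1+\eta}$, this gives [1, Theorem 5.10] without the logarithm, for fixed $n$ and large $m$.

The proof in [1] also treats $n$ as a constant, and restrictions of both kinds are unavoidable. The guess $\Phi_n=0$ is exact with probability at least $1-m2^{-n}$, and the likeliest value of any count occurs with probability at least $1/(m+1)$. We make no claim about private protocols other than bit flipping.

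## 6 Conclusion

Viewing the flips as a process in continuous time reduces the stability of incidence counting to one row sum of a tridiagonal matrix. With Hoeffding's inequality, this proves the error bound of [1] for all $m,n,\eta$ and $\beta\le1/2$. The bound covers every solution once the tolerance is set to $r$, and it has an absolute constant for the nearest solution. For fixed $n,\eta,\beta$, Theorem 5.1 shows that the order $\sqrt m$ is optimal for flipped vectors.

## References

[1] M. Alaggan, M. Cunche, and M. Minier. Non-interactive (t, n)-incidence counting from differentially private indicator vectors. In *IWSPA*, pages 1–9, 2017.

[2] S. Bravyi, S. Sheldon, A. Kandala, D. C. McKay, and J. M. Gambetta. Mitigating measurement errors in multi-qubit experiments. arXiv:2006.14044, 2020.

[3] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum, and S. Yekhanin. Pan-private streaming algorithms. In *ICS*, pages 66–80, 2010.

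[4] C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 5:210–216, 1966.

[5] A. Evfimievski, R. Srikant, R. Agrawal, and J. Gehrke. Privacy preserving mining of association rules. In *KDD*, 2002.

[6] I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. In *STOC*, 2022. arXiv:2108.07664.

[7] J. Hehir. Easier estimation of extremes under randomized response. arXiv:2306.09394, 2023.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[9] S. Karlin and J. McGregor. Ehrenfest urn models. *J. Appl. Probab.*, 2:352–376, 1965.

[10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *ECCC*, 18:106, 2011.

[11] J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.

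[12] S. A. Vinterbo. A simple algorithm for estimating distribution parameters from n-dimensional randomized binary responses. In *ISC*, pages 192–209, 2018.

[13] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, 60:63–69, 1965.

[14] H. Wu and R. Pagh. Profile reconstruction from private sketches. In *ICML*, 2024. arXiv:2406.01158.
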